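# A Sharp Threshold for Zero Duality Gap in Optimal Power Flow on Random Square Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—The semidefinite relaxation of the optimal power flow (OPF) problem was conjectured to have no duality gap for typical meshed networks in normal operation. This paper determines asymptotically when that is true for one family of such networks: square grids of $n$ buses, with periodic boundary conditions, on which generators alternate with constant-power loads. The nominal state may lie anywhere on the high-voltage branch, provided that only the generator voltage ceilings bind and that the limits exclude line angles of $90^\circ$. The data are perturbed by independent bounded variables of order $\sigma$ that satisfy a log-Sobolev condition; the uniform distribution qualifies. Let $\sigma\to0$ and $n\to\infty$ with $\sigma^2\log n\to t<\infty$. We prove that the probability of a zero duality gap tends to one if $t<\pi/\chi^2$ and to zero if $t>\pi/\chi^2$. Here $\sigma$ is the standard deviation of the impedance angles, and $\chi$ is an explicit function of the nominal impedance angle and load voltage. Above the threshold, the gap per bus is $\exp\{-(\pi+o(1))/(\chi^2\sigma^2)\}$. Neither formula depends on the costs or on the size of the load fluctuations. The proof combines a scale-by-scale analysis of the dual matrix with the isoperimetric inequality in three dimensions.**

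***Index Terms*—Duality gap, optimal power flow, phase transition, random network, semidefinite programming.**

## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest way to serve given loads through an AC network within its operating limits. A semidefinite programming (SDP) relaxation of this nonconvex problem was proposed in [2]. Lavaei and Low [1] related it to the Lagrangian dual and found no duality gap on the IEEE benchmarks or on small randomly generated systems. They proved that the gap is zero for resistive networks with load over-satisfaction. For general AC networks they gave a heuristic argument: the dual matrix should be close to a matrix of Perron–Frobenius type, and so should remain a certificate. The sense in which it must be close was left open.

Later work established exactness for radial networks, networks with phase shifters, and certain networks with short cycles [3]–[6]. Instances with a nonzero gap were given in [7]–[9], and the dependence of the gap on the loading was studied numerically in [10]. General stability theory [11] shows that a nondegenerate exact relaxation survives small perturbations of a fixed instance, but it does not describe a growing network. For the related problem of phase synchronization, exactness is known under random noise on the complete graph [12], [13], and under bounded noise in a denoising model on general graphs [14]. We know of no published result that locates the boundary between zero and nonzero gap for a family of large random power networks.

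In this paper, we locate that boundary, with the exact constant, for square grids in which the data scatter independently around an uncongested nominal state. If the impedance angles have a small standard deviation $\sigma$, the critical number of buses is

$$n^*=\exp\left\{\frac{\pi+o(1)}{\chi^2\sigma^2}\right\},$$

with $\chi$ given in (3). The gap is zero with high probability below this size. Above it, and for as long as $\sigma^2\log n$ stays bounded, the gap per bus equals $1/n^*$ to leading order in the exponent. In this model, the expectation of [1] is therefore correct up to an exponentially large size and false afterwards. It fails even though every voltage and price remains close to its nominal value.

Two effects compete. Each range of length scales erodes the positivity of the dual matrix slightly, and these losses add up. In addition, a large network contains rare regions where one strong fluctuation could destroy positivity by itself. The first effect gives the constant $\pi$. The isoperimetric inequality shows that the second is weaker. Our treatment of the first effect follows an idea from the study of diffusion in a random incompressible flow [15]–[17]. In that setting the operator is always elliptic. Here the perturbation is Hermitian and indefinite, so the rare regions must be controlled with sharp constants. For this we use the Jacobian inequalities of [18]–[20].

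Section II describes the model, and Section III states the results. Section IV reduces the OPF problem to a question about random circulations, which is answered in Section V. Section VI contains two examples, and Section VII concludes. Background results and the proofs of the lemmas are in Appendices A and B.

*Notations:*

- $\mathrm i$ is the imaginary unit, a bar denotes conjugation, and $*$ the conjugate transpose.
- A *flow* is a real function on the lines with $F_{lk}=-F_{kl}$. Sums over lines count each line once. The gradient of $u$ is $(\nabla u)_{kl}=u_l-u_k$.
- A *circulation* is a flow with $\sum_lF_{kl}=0$ at every bus. $\Pi$ is the orthogonal projection onto circulations; its kernel consists of the gradients.
- $\langle F\rangle\in\mathbf R^2$ lists the averages of $F$ over the horizontal and the vertical lines, oriented positively.
- $c,C>0$ denote constants independent of $n$ and $\sigma$. "W.h.p." means with probability tending to one.

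## II. OPF Problem: Formulation and Random Model

The buses are the $n=L^2$ points of $(\mathbf Z/L\mathbf Z)^2$, with $L$ even. Nearest neighbors $k\sim l$ are joined by a line of series admittance $y_{kl}$. There are no shunts, and $Y$ is the admittance matrix. Buses with an even coordinate sum form the set $\mathcal G$ of generators, and the others are loads. For a Hermitian matrix $W$, put

$$S_k(W)=P_k(W)+Q_k(W)\mathrm i:=\sum_{l\sim k}\bar y_{kl}(W_{kk}-W_{kl}).$$

Let $f_k(P)=c_2P^2+c_{k1}P$ with $c_2\ge0$. The OPF problem minimizes $\mathrm{cost}(W):=\sum_{k\in\mathcal G}f_k(P_k(W))$ over $W=VV^*$ subject to

$$S_l(W)=-S_{D_l},\quad l\notin\mathcal G\tag{1a}$$
$$W_{kk}\le(V_k^{\max})^2,\quad k\in\mathcal G\tag{1b}$$
$$W_{kk}\ge(V^{\min})^2,\quad\text{all }k\tag{1c}$$
$$W_{kk}+W_{ll}-2\,\mathrm{Re}\,W_{kl}\le(\Delta V^{\max})^2,\quad k\sim l.\tag{1d}$$

One may add limits on active and reactive generation, on line flows and on load voltages, with the same values throughout the grid. The SDP relaxation replaces $W=VV^*$ by $W\succeq0$. We write "gap" for the difference of the two optimal values. By [1, Theorem 1], it is the Lagrangian duality gap.

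In the nominal system, $y_{kl}=y$, $S_{D_l}=S_D$, $c_{k1}=c_1$ and $V_k^{\max}=1$. In its *nominal state*, all generators have voltage $1$ and all loads have voltage $U$, where $S_D=4U\,\overline{y(1-U)}$.

*Assumption 1:* The nominal system has the following properties:

- $g:=\mathrm{Re}\,y>0$, $U\ne1$ and $\mathrm{Re}\,U>1/2$.
- The marginal cost $\lambda$ of a generator in the nominal state is positive.
- The nominal state satisfies every inequality other than (1b) strictly.
- $\Delta V^{\max}<\sqrt2\,V^{\min}$.

The load equation has the two roots $U$ and $1-\bar U$, so $\mathrm{Re}\,U>1/2$ selects the high-voltage root. The load need not be light. The last condition makes every feasible line angle smaller than $90^\circ$.

The random system has the data

$$\begin{aligned}
y_{kl}&=y\exp\{\sigma(m_0\xi'_{kl}+\xi_{kl}\mathrm i)\},&S_{D_l}&=S_D+\sigma(m_1\xi'_l+m_2\xi''_l\mathrm i),\\
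c_{k1}&=c_1+\sigma m_3\xi'_k,&V_k^{\max}&=1+\sigma m_4\xi''_k,
\end{aligned}\tag{2}$$

for $k\in\mathcal G$ and $l\notin\mathcal G$, where $m_0,\dots,m_4\ge0$ are arbitrary constants. We write $\boldsymbol\xi$ for the vector of all these random variables. We write $\xi$ for the flow that has the value $\xi_{kl}$ from generator $k$ to load $l$.

*Assumption 2:* The entries of $\boldsymbol\xi$ are independent and identically distributed on a bounded interval, with mean $0$ and variance $1$. Their law satisfies the log-Sobolev inequality $\mathrm{Ent}(f^2)\le2\kappa\,\mathbb E(f'^2)$ with some $\kappa<4/3$.

The uniform distribution satisfies this with $\kappa=12/\pi^2<1.22$ [21, Sec. 5.7].

## III. Threshold for the Duality Gap

Define

$$\chi:=\frac{(2\,\mathrm{Re}\,U-1)\,\mathrm{Re}\{yU\}}{g\,|U|^2}-1,\qquad t^*:=\frac{\pi}{\chi^2},\tag{3}$$

with $t^*=\infty$ if $\chi=0$.

*Theorem 1:* Under Assumptions 1 and 2, let $\sigma\to0$ and $n\to\infty$ with $\sigma^2\log n\to t<\infty$.

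1) W.h.p., the OPF problem has a global optimum $V$ that is unique up to a common phase.
2) If $t<t^*$, then w.h.p. the gap is zero and $VV^*$ is the only solution of the relaxation.
3) If $t>t^*$, then w.h.p. the gap is positive, and
$$\sigma^2\log(\mathrm{gap}/n)\to-t^*\quad\text{in probability.}$$

*Proof:* See Section IV-C. □

*Remark 1:* The threshold does not involve the costs or $m_0,\dots,m_4$. Only the scatter of the impedance angles, that is, of the ratios $X/R$, contributes. At light load, $\chi\approx-P_{\rm line}/g$, where $P_{\rm line}$ is the nominal power carried by a line. Thus, arbitrarily small losses do not guarantee a zero gap at all sizes.

The theorem rests on a statement that does not mention power flow. For a flow $F$ and a complex function $u$ on the buses, let

$$B_F(u):=2\sum_{(k,l)}F_{kl}\,\mathrm{Im}\{\bar u_ku_l\}.$$

If $F$ is a circulation, then $B_F(u)$ is unchanged when a constant is added to $u$. Its *index* is the seminorm

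$$\rho(F):=\sup_{\nabla u\neq0}|B_F(u)|/\|\nabla u\|_2^2.$$

Note that $B_F(\bar u)=-B_F(u)$. The index will serve as the measure of closeness sought in [1, Sec. IV-C].

*Theorem 2:* Let the entries of the flow $\xi$ be, up to fixed signs, as in Assumption 2. Put $N:=\log L$ and let $L\to\infty$.

1) W.h.p., $\rho(\Pi\xi)\le(1+o(1))\sqrt{2N/\pi}$.
2) For each fixed $\nu\in(0,1]$, w.h.p. there is a function $u$ with $\|u\|_\infty\le2$, $\|\nabla u\|_2^2\ge L^{2-2\nu}$ and
$$B_{\Pi\xi}(u)\ge(1-o(1))\sqrt{2\nu N/\pi}\;\|\nabla u\|_2^2.$$

In particular, $\rho(\Pi\xi)/\sqrt{\log n}\to1/\sqrt\pi$ in probability.

*Proof:* See Section V. □

Two cruder estimates are used in both proofs.

*Lemma 1:* The following bounds hold.

1) If a real function $f(\boldsymbol\xi)$ is $\Theta$-Lipschitz for the $\ell^8$ norm, then $|f-\mathbb Ef|\le C\Theta(\log n)^{1/8}$ with probability at least $1-n^{-2}$.
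2) If a circulation $G(\boldsymbol\xi)$ has mean zero and is $\Theta$-Lipschitz from $\ell^2$ to $\ell^2$, then w.h.p. $\rho(G)+L|\langle G\rangle|\le C\Theta\sqrt{\log n}$.

*Proof:* See Appendix B. □

## IV. Dual Certificate of a Random Grid

### A. Reduction to Generator Phases

Let $d=\sigma\boldsymbol\xi$. Assign real phases $\theta_k$ to the generators and put $V_k=V_k^{\max}e^{\theta_k\mathrm i}$. The generators form a square lattice whose edges join diagonal neighbors. Denote the gradient on this lattice by $\nabla'$, and let $z=\nabla'\theta$. A *local map* is a quantity that depends smoothly on boundedly many nearby entries of $z$ and $d$, through a function that is independent of $L$ and of the location.

The real Jacobian of $U\mapsto U(1-\bar U)$ has determinant $\pm(2\,\mathrm{Re}\,U-1)\ne0$. Hence, when $\|z\|_\infty$ and $\|d\|_\infty$ are small, (1a) determines every load voltage near its nominal value, and the voltage ratios across the lines are local maps. Let $\Phi(\theta)$ be the cost of the resulting state $V$.

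For complex prices $\eta$ and real multipliers $\mu$, the dual matrix is

$$A:=\tfrac12\left(\mathrm{diag}(\eta)Y+Y^*\mathrm{diag}(\bar\eta)\right)+\mathrm{diag}(\mu).$$

We choose them as follows:

- At a generator, $\eta_k=f_k'(P_k(VV^*))$.
- At a load, $\mu_l=0$, and $\eta_l$ solves $(AV)_l=0$.
- At a generator, $\mu_k$ solves $\mathrm{Re}\{\bar V_k(AV)_k\}=0$.

Then $V^*AV=0$. Also, $\mathrm{Tr}\{AW\}=\sum_k\mathrm{Re}\{\eta_k\overline{S_k(W)}\}+\sum_k\mu_kW_{kk}$. Therefore, every $W$ that satisfies (1a) obeys

$$\begin{aligned}
\mathrm{cost}(W)-\mathrm{cost}(VV^*)={}&\mathrm{Tr}\{AW\}+\sum_{k\in\mathcal G}\mu_k(|V_k|^2-W_{kk})\\
&+c_2\sum_{k\in\mathcal G}\big(P_k(W)-P_k(VV^*)\big)^2.
\end{aligned}\tag{4}$$

Differentiating (4) along the family of states gives $\partial\Phi/\partial\theta_k=2\,\mathrm{Im}\{\bar V_k(AV)_k\}$. Thus, $AV=0$ whenever $\theta$ is a stationary point of $\Phi$.

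Define real numbers $w_{kl}$ and $F_{kl}$ by $\bar V_kA_{kl}V_l=-w_{kl}-F_{kl}\mathrm i$. At a stationary point, $F$ is a circulation, and

$$\mathcal Q(u):=(Vu)^*A(Vu)=\sum_{(k,l)}w_{kl}|u_k-u_l|^2+B_F(u),\tag{5}$$

where $Vu$ is the entrywise product.

*Lemma 2:* The quantities $\eta,\mu,w_{kl},F_{kl}$ are well-defined local maps near $(z,d)=(0,0)$, with the following properties.

1) At $(0,0)$, one has $F=0$, $\mu_k>0$ on $\mathcal G$, and $w_{kl}=w:=\lambda g|U|^2/(2\,\mathrm{Re}\,U-1)>0$.
2) The Hessian $\mathcal H$ of $\Phi$ at $(0,0)$ satisfies $\mathcal H\succeq c\,\nabla'^*\nabla'$.
3) The linear part of $F/w$ in $(\theta,d)$ is $\chi\sigma\xi$ plus a gradient.

*Proof:* See Appendix B. □

Part 3) explains why loads and costs are absent from the threshold. To first order they contribute a gradient, which $\Pi$ removes.

### B. The Optimal Operating Point

*Lemma 3:* Let $\delta=\sigma^{2/3}$. In the limit of Theorem 1, w.h.p. $\Phi$ has a stationary point with $\|z\|_\infty\le\delta$ at which

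$$F/w=\chi\sigma\,\Pi\xi+G,\qquad\rho(G)=o(1),\qquad L|\langle F\rangle|=o(1).\tag{6}$$

*Proof:* See Appendix B. □

*Lemma 4:* Consider a stationary point at which $\|z\|_\infty$, $\|d\|_\infty$ and $L|\langle F\rangle|$ are smaller than a suitable constant.

1) $V$ is the global optimum of the OPF problem, uniquely up to a common phase.
2) If $\rho(F)\le\rho_0$ and $\mathcal Q(u)\le-\varepsilon\|\nabla u\|_2^2<0$, then $\mathrm{gap}\ge c'\|\nabla u\|_2^2/\|u\|_\infty^2$. Here $c'>0$ depends only on $\varepsilon$, $\rho_0$ and the nominal system.

*Proof:* See Appendix B. □

### C. Proof of Theorem 1

Work at the stationary point of Lemma 3. Part 1) follows from Lemma 4. Uniformly over the grid, $w_{kl}=(1+o(1))w$ and $\mu_k\ge c$ on $\mathcal G$. By (6) and Theorem 2, $\rho(F)/w\to\sqrt{t/t^*}$ in probability.

*Below the threshold:* If $t<t^*$, then (5) gives $\mathcal Q(u)\ge c\|\nabla u\|_2^2$. Hence, $A\succeq0$, and its null space is spanned by $V$. This is the sufficient condition of [1, Theorem 2], written in complex form. For every feasible $W\succeq0$, all terms on the right of (4) are nonnegative, and they vanish together only for $W=VV^*$. This proves Part 2).

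*Lower bound on the gap:* Let $t>t^*$, fix $t'\in(t^*,t)$, and take $u$ from Theorem 2 with $\nu=t'/t$. After conjugating $u$ if necessary,

$$\mathcal Q(u)\le w\left(1-\sqrt{t'/t^*}+o(1)\right)\|\nabla u\|_2^2.$$

Lemma 4 yields $\mathrm{gap}\ge c'n^{1-\nu}$. Thus, $\sigma^2\log(\mathrm{gap}/n)\ge-t'-o(1)$ w.h.p.

*Upper bound on the gap:* Now fix $t'\in(0,t^*)$ and choose an integer $\ell$ with $\sigma^2\log\ell^2\to t'$. Take $O(n/\ell^2)$ real functions $\varphi_j$, each supported in a square $\Omega_j$ of side $\ell$, such that $\sum_j\varphi_j^2=1$ and $\sum_j(\nabla\varphi_j)^2\le C/\ell^2$. Expanding (5) line by line gives the usual localization estimate [24]

$$\mathcal Q(u)\ge\sum_j\mathcal Q(\varphi_ju)-C\ell^{-2}\|u\|_2^2.\tag{7}$$

Regard the square of side $4\ell$ concentric with $\Omega_j$ as a torus. Let $\Pi'$ be its projection onto circulations, and let $\xi^j$ be the restriction of $\xi$ to it. By Theorem 2, for a small fixed $\varepsilon>0$, the set of flows $\zeta$ with $|\chi|\sigma\rho(\Pi'\zeta)\le1-2\varepsilon$ contains $\xi^j$ with probability at least $1/2$. Let $\zeta^j$ be the point of this closed convex set nearest to $\xi^j$. By (A1), $\mathbb E\|\xi^j-\zeta^j\|_2^2\le C$.

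On a line touching $\Omega_j$, the variance of $\Pi\xi-\Pi'\xi^j$ is $O(\ell^{-2})$ by (A3). Hence, the restriction $E^j$ of $\Pi\xi-\Pi'\zeta^j$ to these lines satisfies $\mathbb E\|E^j\|_2^2\le C$. For $u$ supported in $\Omega_j$,

$$\frac{\mathcal Q(u)}{w}\ge\varepsilon\|\nabla u\|_2^2-2|\chi|\sigma\sum_{(k,l)}|E^j_{kl}||u_k||u_l-u_k|\ge-\frac{\chi^2\sigma^2}{\varepsilon}\sum_{(k,l)}|E^j_{kl}|^2|u_k|^2.$$

Together with (7), this gives $\mathcal Q(u)\ge-\sum_ka_k|u_k|^2$ for all $u$, where $a_k\ge0$ and $\mathbb E\sum_ka_k\le C'n/\ell^2$, with $C'$ depending on $\varepsilon$. The diagonal of a feasible $W\succeq0$ is bounded, by (1b) and (1d). So (4) implies $\mathrm{gap}\le C\sum_ka_k$. By Markov's inequality, $\sigma^2\log(\mathrm{gap}/n)\le-t'+o(1)$ w.h.p.

Letting $t'\to t^*$ in both bounds proves Part 3). ■

## V. Index of a Random Circulation

This section proves Theorem 2.

### A. Passage to the Continuum

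Every circulation is the sum of the uniform flow $\langle F\rangle$ and a flow $\sum_f\psi_f\,\partial f$. Here $\partial f$ is the unit flow around the face $f$, and $\psi$ has mean zero. Write $u=\alpha+\beta\mathrm i$ and $p\wedge p'=p_1p_2'-p_2p_1'$. The formula for the signed area of a quadrilateral gives

$$B_F(u)=B_{\langle F\rangle}(u)+4\sum_f\psi_f\,(\mathsf D\alpha\wedge\mathsf D\beta)_f,\tag{8}$$

where $\mathsf D$ averages the two parallel differences on a face. Summation by parts gives, for the symmetric bilinear form associated with $B_F$,

$$|B_F(u,v)|\le C\|F\|_\infty\|u\|_2\|\nabla v\|_2.\tag{9}$$

In particular, $\rho(\langle F\rangle)\le CL|\langle F\rangle|$.

Take $F=\Pi\xi$. The covariance of $\psi$ is the inverse of the lattice Laplacian, whose symbol is $\omega(p)=|p|^2+O(|p|^4)$. W.h.p.,

$$\|F\|_\infty\le CN^{1/8},\qquad\rho(F)\le C\sqrt N,\qquad L|\langle F\rangle|\le N^{1/4}.\tag{10}$$

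The first two bounds follow from (A2) and Lemma 1, and the third from Chebyshev's inequality.

Define the *scale* of a nonzero frequency $p$ as $\log(1/|p|)$; it is less than $N$. Let $\tau_0=\frac13\log N$. The part of $u$ with scales below $\tau_0$ has $\ell^2$ norm at most $CN^{1/3}\|\nabla u\|_2$. By (9) and (10), deleting it changes $B_F(u)$ by $o(\sqrt N)\|\nabla u\|_2^2$.

For an interval $J\subset[\tau_0,\infty)$, let $H_J$ be the space of trigonometric polynomials on $\mathbf R^2/L\mathbf Z^2$ whose frequencies have scales in $J$. Equip it with $\langle u,v\rangle_\nabla=\mathrm{Re}\int\nabla\bar u\cdot\nabla v$ and the norm $\|\cdot\|_\nabla$. Let $\Psi$ be the trigonometric interpolant of the part of $2\psi$ with scales at least $\tau_0-1$, and let $\Psi_J$ be its part with scales in $J$. Put

$$\Lambda(\alpha,\beta)=\int\Psi\,\nabla\alpha\wedge\nabla\beta,\qquad B(u,v)=\Lambda(\mathrm{Re}\,u,\mathrm{Im}\,v)+\Lambda(\mathrm{Re}\,v,\mathrm{Im}\,u).$$

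For $u\in H_{[\tau_0,\infty)}$, only the frequencies retained in $\Psi$ contribute to (8), and the sum over faces equals the corresponding integral. The symbol of $\mathsf D$ differs from that of $\nabla$ by a relative error $O(N^{-2/3})$. Also, $\|\Psi\|_\infty\le CN$ w.h.p., by (A1). Consequently,

$$B_F(u)=B(u,u)+o(\sqrt N)\|u\|_\nabla^2,\qquad\|\nabla u\|_2=(1+o(1))\|u\|_\nabla.\tag{11}$$

### B. One Band of Scales

Let $b=N^{1/8}$, $M=\lfloor N^{1/8}\rfloor$ and $h=N^{1/4}$. Divide $[\tau_0,\infty)$ into consecutive *cells* of length $b$. A *band* is a union $I=[a,a')$ of at most $M$ consecutive cells, with $a<N$. Its length satisfies $b\le|I|\le h$.

*Lemma 5:* W.h.p., the following hold simultaneously for all bands $I=[a,a')$, with uniform error terms.

1) Every $r\in H_I$ satisfies
$$|B(r,r)|\le\left(\sqrt{\tfrac{3\kappa}{2\pi}(N-a)}+o(\sqrt N)\right)\|r\|_\nabla^2.$$
2) For every $v\in H_{[a'+b,\infty)}$ with $\|v\|_\nabla=1$, there is $q\in H_I$ such that
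$$\|q\|_\nabla=\sqrt{|I|/\pi}+O(1),\qquad\|q\|_\infty\le N^{-10}\|v\|_\infty,$$
and, for all $r\in H_I$,
$$|B(r,v)-\langle r,q\rangle_\nabla|\le C\|r\|_\nabla,\qquad|B(r,q)|\le Ch\|r\|_\nabla.$$

*Proof:* See Appendix B. □

Part 1) bounds the strongest fluctuation anywhere in the grid. Part 2) describes the average coupling of a band to the coarser scales.

### C. Upper Bound

Given $u$, delete its scales below $\tau_0$, and then delete every $M$th cell. Among the $M$ possible offsets, one removes at most the fraction $1/M$ of $\|\nabla u\|_2^2$. By (10), this changes $B_F(u)$ by $o(\sqrt N)\|\nabla u\|_2^2$. What remains is a sum of components in bands that are separated by at least one cell.

Fix $\varepsilon>0$ and define

$$D(a)^2=\tfrac2\pi\big((1+\varepsilon)(N-a)+\varepsilon N\big).$$

Since $\kappa<4/3$, Lemma 5 provides a constant $\gamma>0$ such that

$$|B(r,r)|\le(1-\gamma)D(a)\|r\|_\nabla^2,\qquad r\in H_{[a,a')}.\tag{12}$$

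We claim that the sum of the components with scales at least $a$ satisfies $B(\cdot,\cdot)\le D(a)\|\cdot\|_\nabla^2$, whenever $a$ begins one of the bands. The proof is by induction from coarse to fine scales.

Let $u_I$ be the component in $I=[a,a')$, and let $v$ be the sum of the coarser components. If $v=0$, use (12). Otherwise, normalize $\|v\|_\nabla=1$. The induction hypothesis gives $B(v,v)\le D(a')$. Put $D=D(a)$, take $q$ from Lemma 5, and write $u_I=q/D+r$. Then

$$2\langle u_I,q\rangle_\nabla-D\|u_I\|_\nabla^2=\|q\|_\nabla^2/D-D\|r\|_\nabla^2.$$

Using Lemma 5, (12) and $h=o(D)$, we obtain

$$\begin{aligned}
B(u_I,u_I)+2B(u_I,v)-D\|u_I\|_\nabla^2&\le\frac{\|q\|_\nabla^2+C\|q\|_\nabla}{D}+C\|r\|_\nabla-\gamma D\|r\|_\nabla^2\\
&\le(1+o(1))\frac{|I|}{\pi D}.
\end{aligned}$$

On the other hand,

$$D-D(a')\ge\frac{D^2-D(a')^2}{2D}=(1+\varepsilon)\frac{|I|}{\pi D}.$$

Adding $B(v,v)\le D(a')$ gives $B(u_I+v,u_I+v)\le D(1+\|u_I\|_\nabla^2)$, which is the claim.

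By (11) and conjugation, $\rho(F)\le D(0)+o(\sqrt N)$. Since $\varepsilon$ is arbitrary, Part 1) of Theorem 2 follows. ■

### D. Lower Bound

Start with $v(x)=\cos(p\cdot x)$, where $p=(2\pi\lceil L^{1-\nu}\rceil/L,\,0)$. Its scale is $\nu N-O(1)$, and $B(v,v)=0$. Fix an offset. Go through the resulting bands that lie at least $b$ below this scale, from coarse to fine. Their total length is $(\nu-o(1))N$.

At the band $I$, let $\varrho=B(v,v)/\|v\|_\nabla^2\ge0$ and $D=\varrho+\varepsilon\sqrt N$. Replace $v$ by $v+q/D$, where $q$ is given by Lemma 5 and scaled in proportion to $v$. With $x=\|q\|_\nabla^2/\|v\|_\nabla^2=(1+o(1))|I|/\pi$, the new ratio satisfies

$$\varrho'\ge\frac{\varrho+(2-o(1))x/D}{1+x/D^2}\ge\varrho+(1-o(1))\frac{|I|}{\pi D}.$$

Thus, $(\varrho+\varepsilon\sqrt N)^2$ increases by at least $(2-o(1))|I|/\pi$. After the last band,

$$\varrho\ge\big(\sqrt{2\nu/\pi}-\varepsilon-o(1)\big)\sqrt N.$$

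Each of the at most $N$ steps multiplies $\|v\|_\infty$ by at most $1+N^{-10}$. The added components are orthogonal to $v$, so $\|v\|_\nabla^2$ never falls below its initial value, which is at least $2\pi^2L^{2-2\nu}$. Letting $\varepsilon\to0$ slowly and using (11) proves Part 2). ■

## VI. Power System Examples

### A. Example 1: Independent Scatter

Take lines with $X/R=4$ and $U=0.92-0.14\mathrm i$, which corresponds to a lagging load. Then $\mathrm{Re}\{yU\}/g=0.36$, $\chi\approx-0.651$ and $t^*\approx7.4$. For a scatter of a few degrees, the leading-order value of $n^*$ is far beyond any real system. Theorem 1 is asymptotic and gives no finite-$\sigma$ guarantee. It suggests, however, that independent scatter alone does not cause the gaps observed in practice.

### B. Example 2: A Systematic Pattern

Independence is essential for the exponential size. Let $\chi\ne0$ and $m_0=\dots=m_4=0$, and let $\sigma L\to M_0$ for a large constant $M_0$. Choose the deterministic flow $\xi$ that equals $\sin(2\pi k_2/L)$ on the line from $k$ to $k+(1,0)$ and vanishes on vertical lines. It is a circulation with $\langle\xi\rangle=0$.

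The Lipschitz bounds in the proof of Lemma 3 give $\|z\|_\infty\le C\sigma n^{1/8}<\delta$ and $\|G\|_2\le C\delta\sigma L=o(1)$. Hence, Lemma 4 applies. Take

$$u_k=e^{2\pi k_1\mathrm i/L}\big(1\pm\sin(2\pi k_2/L)\big).$$

Then $\|\nabla u\|_2^2=O(1)$, $B_G(u)=o(1)$ and $B_\xi(u)=\pm2n\sin(2\pi/L)$. For one choice of sign, $\mathcal Q(u)/w\le C-4\pi|\chi|M_0+o(1)<0$. So a patterned perturbation of size $\sigma$ creates a gap with only $O(\sigma^{-2})$ buses.

## VII. Conclusion

For uncongested square grids with small independent perturbations, the duality gap of the OPF problem undergoes a sharp transition at $\chi^2\sigma^2\log n=\pi$. The same constant gives the exponent of the gap above the transition. The optimum itself is well behaved on both sides, since it is the limit of the contraction in the proof of Lemma 3. It is the dual certificate that fails.

The result is limited to this topology, to periodic boundary conditions, to bounded values of $\sigma^2\log n$, and to laws with $\kappa<4/3$. We do not treat the critical case $t=t^*$ or congested lines. We also do not know whether rare regions move the threshold when $\kappa$ is larger.

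## Appendix

### A. Background Results

**(A1) Concentration** [21, Ch. 5]. If $f(\boldsymbol\xi)$ is $\Theta$-Lipschitz for the Euclidean norm, then $\mathrm{Var}f\le\kappa\Theta^2$ and

$$\mathbb P(f-\mathbb Ef\ge s)\le e^{-s^2/(2\kappa\Theta^2)}.$$

Consequently, the distance from $\boldsymbol\xi$ to a set of probability at least $1/2$ exceeds $s$ with probability at most $Ce^{-cs^2}$.

**(A2) Multipliers.** Let $\hat{\mathcal H}$ be a trigonometric polynomial with $c|p|^2\le\hat{\mathcal H}(p)\le C|p|^2$ on $[-\pi,\pi]^2$. The operators with symbols $(e^{p_j\mathrm i}-1)(e^{-p_{j'}\mathrm i}-1)/\hat{\mathcal H}(p)$, taken to be zero at $p=0$, are bounded on $\ell^2$ and $\ell^8$ of our tori, uniformly in $L$. This follows from Mikhlin's theorem and transference [22]. In particular, $\Pi$ is bounded on $\ell^8$.

**(A3) Green's function.** Effective resistances on the torus of side $L$ are $O(\log L)$. The kernel of $\Pi$ at distance $s$ is $O((1+s)^{-2})$, and it differs by $O(L^{-2})$ from the corresponding kernel on $\mathbf Z^2$. These are the standard Green's function estimates on $\mathbf Z^2$ [23] and their periodizations.

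**(A4) Div-curl inequality** [18]. On a square torus,

$$\left|\int\Psi\,\nabla\alpha\wedge\nabla\beta\right|\le C\|\Psi\|_{\rm BMO}\|\nabla\alpha\|_2\|\nabla\beta\|_2.$$

Here $\|\Psi\|_{\rm BMO}$ is the largest mean oscillation of $\Psi$ over a square. The constant is independent of the side, by scaling.

**(A5) Wente's inequality with the sharp constant** [19], [20]. For smooth functions on a torus,

$$\left|\int\Psi\,\nabla\alpha\wedge\nabla\beta\right|\le\sqrt{\frac3{32\pi}}\;\|\nabla\Psi\|_2\|\nabla\alpha\|_2\|\nabla\beta\|_2.$$

Indeed, normalize the three norms to one. The integral is the algebraic volume enclosed by the closed surface $(\Psi,\alpha,\beta)$ in $\mathbf R^3$. The area of this surface is at most half its Dirichlet energy, that is, $3/2$. The isoperimetric inequality $36\pi\,\mathrm{Vol}^2\le\mathrm{Area}^3$ gives the bound.

### B. Proofs

*Proof of Lemma 1:* 1) The entries are bounded, so $\|\boldsymbol\xi-\boldsymbol\xi'\|_8\le C\|\boldsymbol\xi-\boldsymbol\xi'\|_2^{1/4}$. By (A1), with probability at least $1-n^{-2}$, the vector $\boldsymbol\xi$ is within Euclidean distance $C\sqrt{\log n}$ of both $\{f\le\mathrm{med}f\}$ and $\{f\ge\mathrm{med}f\}$. This gives the bound around the median. Since $f$ is also $\Theta$-Lipschitz for the Euclidean norm, its mean and median differ by at most $C\Theta$.

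2) The map $L\langle G\rangle$ is $\Theta$-Lipschitz and has mean zero, so (A1) and (9) handle the uniform part. Let $\psi$ be associated with $G$ as in (8). For a lattice square $\Omega$ of side $\ell$, let $T_\Omega G$ be the restriction of $\ell^{-1}(\psi-\mathrm{mean}_\Omega\psi)$ to $\Omega$.

The Poincaré inequality gives $\|T_\Omega\|\le C$. By (A3), every row of $\ell T_\Omega$ has squared norm $O(\log L)$. The variance bound in (A1) then gives $\mathbb E\|T_\Omega G\|_2^2\le C\Theta^2\log L$. The tail bound, with a union bound over at most $nL$ squares, shows that w.h.p. $\|T_\Omega G\|_2\le C\Theta\sqrt{\log n}$ for all $\Omega$. Hence, the piecewise constant extension of $\psi$ has BMO norm at most $C\Theta\sqrt{\log n}$.

Extend $\alpha$ and $\beta$ bilinearly to each face. This does not increase their Dirichlet norms, and the integral of their Jacobian over a face is $\mathsf D\alpha\wedge\mathsf D\beta$. Now apply (A4) to (8). ■

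*Proof of Lemma 2:* Put $\zeta=\eta_ly$. In the nominal state, $(AV)_l=0$ reads

$$\zeta+\lambda\bar y=2\,(\mathrm{Re}\,\zeta)\,U.$$

Its real part gives $\mathrm{Re}\,\zeta=\lambda g/(2\,\mathrm{Re}\,U-1)$, and its imaginary part then determines $\mathrm{Im}\,\zeta$. So this real-linear equation is nonsingular, and all the stated quantities are local maps.

For a generator $k$ and a load $l$,

$$w_{kl}+F_{kl}\mathrm i=\tfrac12(\eta_ky_{kl}+\bar\eta_l\bar y_{kl})\bar V_kV_l.\tag{13}$$

In the nominal state, this equals $\frac12(\lambda y+\bar\zeta)U=(\mathrm{Re}\,\zeta)|U|^2=w$. Moreover,

$$\mu_k=4(w-\lambda g)=\frac{4\lambda g|1-U|^2}{2\,\mathrm{Re}\,U-1}>0.$$

This proves Part 1), and it shows that the nominal state is stationary.

For $d=0$, equations (4) and (5) give $\Phi(\theta)-\Phi(0)\ge w\|\nabla u\|_2^2$, where $u$ is the ratio of $V$ to the nominal state. Diagonal neighbors are joined through a load bus, so $\|\nabla u\|_2\ge c\|\nabla'\theta\|_2$ for small $\theta$. This proves Part 2).

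Finally, linearize (13). The variations of $(\eta_k,V_k)$ and $(\eta_l,V_l)$ contribute a function of $k$ plus a function of $l$. Since every line joins a generator to a load, such a flow is a gradient. A change in $|y_{kl}|$ rescales the real number $w$ and does not affect $F_{kl}$. The angle perturbation contributes

$$\sigma\xi_{kl}\,\mathrm{Re}\{\tfrac12(\lambda y-\bar\zeta)U\}=\sigma\xi_{kl}\big(\lambda\,\mathrm{Re}\{yU\}-w\big)=w\chi\sigma\xi_{kl}.\qquad■$$

*Proof of Lemma 3:* Extend the local maps to all small $z$, whether or not $z$ is a gradient, by reading phase differences along a spanning tree of each neighborhood. By averaging over rotations, the extensions can be made to commute with the translations and quarter-turns that preserve $\mathcal G$.

The cost is a sum of local maps, so its gradient in $\theta$ has the form

$$\nabla'^*\big(\Gamma_0+Hz+H'd+\mathcal R(z,d)\big).$$

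Here $\Gamma_0$ is translation invariant, so $\nabla'^*\Gamma_0=0$. The operators $H,H'$ are local, $\nabla'^*H\nabla'=\mathcal H$, and $\mathcal R$ is a local map vanishing to second order. By Lemma 2 and (A2), $\mathcal K=\nabla'\mathcal H^{-1}\nabla'^*$ is bounded on $\ell^2$ and $\ell^8$.

Let $[z]$ be $z$ with its entries clipped to $[-\delta,\delta]$. Since $\|d\|_\infty\le\delta$, the map $\mathcal R([z],d)$ is $C\delta$-Lipschitz in both norms. Therefore,

$$z=-\mathcal K\big(H'd+\mathcal R([z],d)\big)$$

is a contraction. Its unique solution is a gradient, and it is $C\sigma$-Lipschitz in $\boldsymbol\xi$ in both norms. The mean $\mathbb Ez$ is a translation-invariant gradient, so it is zero. Lemma 1 gives, w.h.p.,

$$\|z\|_\infty\le C\sigma(\log n)^{1/8}=O(\sigma^{3/4})<\delta.$$

On this event the clipping is inactive, and $z$ defines a stationary point.

Let $\mathcal R'$ be the part of $F/w$ beyond first order, and define $G=\Pi\,\mathcal R'([z],d)$ for every $\boldsymbol\xi$. At the stationary point $F=\Pi F$, so Lemma 2 gives $F/w=\chi\sigma\Pi\xi+G$. The map $G$ is $C\delta\sigma$-Lipschitz.

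The symmetries above act transitively on the lines. Hence, $\mathbb E\mathcal R'$ has the same value on every line oriented from generator to load. Such a flow is a gradient, so $\mathbb EG=0$. Lemma 1 now gives $\rho(G)+L|\langle G\rangle|=O(\delta)$. Finally, $L\langle\Pi\xi\rangle=L\langle\xi\rangle$ has bounded variance, so $\sigma L|\langle\Pi\xi\rangle|=o(1)$ w.h.p. ■

*Proof of Lemma 4:* The state $V$ is feasible, and it meets every inequality except (1b) with a fixed margin.

1) Let $Vu$ be feasible. Then $c\le|u_k|\le C$ at all buses and $|u_k|\le1$ on $\mathcal G$. By (4) and (5), its excess cost is at least

$$c\,\mathcal E+B_F(u),\qquad\mathcal E:=\|\nabla u\|_2^2+\sum_{k\in\mathcal G}(1-|u_k|).$$

Let $\vartheta_{kl}$ be the line angle of $Vu$ minus that of $V$. By (1c) and (1d), both angles lie in $(-\pi/2,\pi/2)$. For each of the two states, the sum around a face is a multiple of $2\pi$ of absolute value less than $2\pi$, so it vanishes. Hence, $\vartheta$ is a gradient plus the uniform flow $\langle\vartheta\rangle\in(2\pi/L)\mathbf Z^2$.

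Since $|\vartheta_{kl}|<\pi$, we have $|\vartheta_{kl}|\le C|u_k-u_l|$. With $k$ the generator end of the line,

$$\big|\mathrm{Im}\{\bar u_ku_l\}-\vartheta_{kl}\big|\le C\big(|u_k-u_l|^2+1-|u_k|\big).$$

Because $F$ is a circulation,

$$\Big|\sum F_{kl}\vartheta_{kl}\Big|=n\,|\langle F\rangle\cdot\langle\vartheta\rangle|\le L|\langle F\rangle|\;n|\langle\vartheta\rangle|^2\le CL|\langle F\rangle|\,\mathcal E.$$

Thus, $|B_F(u)|\le C(\|F\|_\infty+L|\langle F\rangle|)\mathcal E$. The excess cost is at least $c\,\mathcal E/2$, which vanishes only if $u$ is a constant of modulus one.

2) Normalize $\|u\|_\infty=1$. For small $s>0$, put

$$V'_k=V_k\sqrt{1-s|u_k|^2}\,(1+r_k),\qquad W=V'V'^*+s(Vu)(Vu)^*,$$

with $r_k=0$ on $\mathcal G$. Then (1b) holds with equality. For a load $l$, let $\varepsilon_l=\max_{k\sim l}|u_k-u_l|$. If $r_l=0$, then $W_{ll}=|V_l|^2$ and $W_{lk}=V_l\bar V_k+O(s\varepsilon_l)$.

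Equation (1a) at $l$ involves only the unknown $r_l$, and its Jacobian is uniformly nonsingular. It therefore has a solution $r_l=O(s\varepsilon_l)$. The resulting $W$ is feasible for the relaxation when $s$ is below a fixed constant. Both $\|\nabla(V'/V)\|_2$ and the $\ell^2$ norm of the change in generation are $O(s\|\nabla u\|_2)$. By (4) and (5),

$$\mathrm{cost}(W)-\mathrm{cost}(VV^*)\le\big(-\varepsilon s+C(1+\rho_0)s^2\big)\|\nabla u\|_2^2.$$

Choose $s$ to be a small multiple of $\varepsilon/(1+\rho_0)$, and use Part 1). ■

*Proof of Lemma 5:* There are at most $N^2$ bands. Fix one, and call a quantity *negligible* if it is at most $N^Ce^{-cb}$ times the relevant norms. Put

$$R=e^{a'+b/2},\qquad\Psi'=\Psi_{[a-1,\,a'+b/4)},\qquad\Psi''=\Psi_{[a'+b/4,\,\infty)}.$$

All fields below are linear in $\xi$, and their variances are read from $\mathbb E\Psi_J(x)^2=4L^{-2}\sum1/\omega(p)$, where the sum runs over the frequencies with scales in $J$. By (A1) at the lattice points and Bernstein's inequality, a field with variance at most $s^2$ has supremum $O(s\sqrt N)$, in expectation and with probability $1-O(1/n)$.

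*Part 1):* On $H_I\times H_I$, only $\Psi'+\Psi''$ contributes to $B$. We have $\|\nabla\Psi''\|_\infty\le C\sqrt Ne^{-a'-b/4}$, and $\|r\|_2\le e^{a'}\|r\|_\nabla$ for $r\in H_I$. After integration by parts, the contribution of $\Psi''$ is negligible. Let $B'$ be the form defined by $\Psi'$.

Take a smooth partition $\sum_j\varphi_j^2=1$ with $\sum_j|\nabla\varphi_j|^2\le C/R^2$. It can be chosen with at most $\max(1,L^2/R^2)\le e^{2(N-a)}$ members, each supported in a square $\Omega_j$ of side $O(R)$. The square is the whole torus if $R$ is comparable to $L$ or larger. Since $\sum_j\varphi_j\nabla\varphi_j=0$,

$$B'(r,r)=\sum_jB'(\varphi_jr,\varphi_jr),\qquad\sum_j\|\varphi_jr\|_\nabla^2\le(1+Ce^{-b})\|r\|_\nabla^2.$$

Let $\rho_j$ be the supremum of $|B'(u,u)|/\|u\|_\nabla^2$ over smooth $u$ supported in $\Omega_j$. Then $\rho_j\le\sup_{\Omega_j}|\Psi'|$. The variance of $\Psi'$ is $O(h)$. A grid of spacing $e^a/N$ in $\Omega_j$ has $e^{O(h)}$ points, and $\mathbb E\|\nabla\Psi'\|_\infty\le C\sqrt Ne^{-a}$. Hence, $\mathbb E\rho_j\le Ch=o(\sqrt N)$.

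The linear map $\xi\mapsto\nabla\Psi'$ has norm at most $2+o(1)$ from $\ell^2$ to $L^2$. By (A5), $\rho_j$ is Lipschitz in $\xi$ with constant $(1+o(1))\sqrt{3/(8\pi)}$. By (A1), the probability that some $\rho_j$ exceeds its mean by more than

$$(1+o(1))\sqrt{\tfrac3{8\pi}}\sqrt{2\kappa\big(2(N-a)+3\log N\big)}$$

is at most $N^{-3}$. This proves Part 1).

*Part 2):* The existence of $v$ implies $a'+b<N$, so $R<L$. Consider the three intervals

$$J_0=[a+1,a'-1),\qquad J_1=[a-1,a+1),\qquad J_2=[a'-1,a'+1).$$

Only these scales of $\Psi$ contribute to $B(r,v)$ for $r\in H_I$. For each such $J$, define

$$\phi=\Delta^{-1}\nabla\Psi_J,\qquad K=\nabla\phi,\qquad q_J=-\mathrm i\,\phi\cdot\nabla^\perp v,$$

where $\nabla^\perp=(\partial_2,-\partial_1)$. We have $\|\phi\|_\infty\le CNe^{a'}$ and $\|K\|_\infty+\|\Psi'\|_\infty\le CN$. Every derivative of $v$ gains a factor $Ce^{-a'-b}$, in $L^2$ and in $L^\infty$. Thus, $\|q_J\|_\infty/\|v\|_\infty$ is negligible, and $\nabla q_J=-\mathrm iK\nabla^\perp v$ up to a negligible error in $L^2$.

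For real $\alpha\in H_I$, and for $\beta$ equal to $\mathrm{Re}\,v$ or $\mathrm{Im}\,v$, two integrations by parts give

$$\int\Psi_J\nabla\alpha\wedge\nabla\beta=-\int\alpha\,\Delta\phi\cdot\nabla^\perp\beta=\int\nabla\alpha\cdot K\nabla^\perp\beta+\int\alpha\,K:\nabla\nabla^\perp\beta.$$

The last term is negligible. Therefore, up to a negligible error,

$$B(r,v)=\langle r,\,q_{J_0}+q_{J_1}+q_{J_2}\rangle_\nabla.\tag{14}$$

Partition the torus into squares $\Omega$ of side between $R$ and $2R$. For a real unit vector $e$, let $Z$ be the root mean square of $|Ke|$ on $\Omega$. The symbol of $\Psi_J\mapsto K$ is $pp^T/|p|^2$, so the symmetry of the frequency lattice gives

$$\mathbb EZ^2=\frac2{L^2}\sum\frac1{\omega(p)}=\frac{|J|}\pi+O(1).$$

The function $Z$ is Lipschitz in $\xi$ with constant $Ce^{a'}/R=Ce^{-b/2}$.

The normalized $L^4(\Omega)$ norms of $K$ and $\Psi'$ have means $O(\sqrt h)$. As linear maps of $\xi$, both fields have norm at most $Ce^{a'+b/4}$ into $L^2$ and $C\sqrt h$ into $L^\infty$. By interpolation, the normalized $L^4$ norms are Lipschitz with constant $Ch^{1/4}e^{-b/8}$.

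By (A1), each of these quantities deviates from its mean by more than one with probability less than $n^{-2}$. Take a union bound over the squares and over a net of $N^2$ directions $e$, and use $\|K\|_\infty\le CN$ between the net points. With probability $1-O(N^2/n)$, for all $\Omega$ and $e$,

$$Z=\sqrt{|J|/\pi}+O(1),\qquad\frac1{|\Omega|}\int_\Omega\Psi'^2|K|^2\le Ch^2.\tag{15}$$

Replacing $\nabla^\perp v$ by its mean on each square causes an $L^2$ error of at most $CRe^{-a'-b}$, which is negligible. Applying (15) to the real and imaginary parts gives

$$\|q_J\|_\nabla=\sqrt{|J|/\pi}+O(1),\qquad\|\Psi'\nabla q_J\|_2\le Ch.$$

Now set $q=q_{J_0}$. It belongs to $H_I$ and satisfies both norm bounds. Since $J_1$ and $J_2$ have length two, (14) gives $|B(r,v)-\langle r,q\rangle_\nabla|\le C\|r\|_\nabla$. Finally, $|B'(r,q)|\le\|r\|_\nabla\|\Psi'\nabla q\|_2$, and the contribution of $\Psi''$ is negligible. ■
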